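# Efficient estimation of covariate effects in the β-model in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The β-model with covariates separates homophily from degree heterogeneity. Joint maximum likelihood is efficient in dense networks but reads all $n^2$ dyads, while tetrad estimators tolerate sparsity but carry no efficiency guarantee. We show that efficiency can be attained in time near-linear in the number of edges. The estimator runs a degree-preserving switch chain from the observed network and takes one Newton step. We assume bounded covariates of fixed dimension, a bounded effect, and node parameters of polylogarithmic size. We also assume that the information is within a polylogarithmic factor of the expected number of edges $N$, and that $N$ exceeds one plus the largest expected degree by a large polylogarithmic factor. Then polylogarithmically many steps per edge give an asymptotically normal estimator that attains the Cramér–Rao and local asymptotic minimax bounds. The average degree may be bounded, and hubs may be linked with probability near one. The result also holds for directed and bipartite networks.

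## 1 Introduction

The β-model (Chatterjee et al., 2011) gives each node its own propensity to form edges. With dyadic covariates $z_{ij}=z_{ji}\in\mathbb R^d$ (Graham, 2017), it generates independent edges according to
$$
p_{ij}=\mathbb P(A_{ij}=1)=\sigma(\beta_i+\beta_j+\gamma^Tz_{ij}),\qquad 1\le i<j\le n,\tag{1}
$$
where $\sigma(x)=e^x/(1+e^x)$. The target is the covariate effect $\gamma$, and $\beta\in\mathbb R^n$ is a nuisance.

Shao et al. (2021) fitted the model without covariates to more than a million nodes by merging nodes of equal degree. They noted that this reduction fails for covariates and for directed edges, and left scalable estimation in both cases open. The obstacle is statistical as well as computational. More than half of the nodes in their largest data set have degree one, so most $\beta_i$ cannot be estimated accurately.

The benchmark for estimating $\gamma$ is classical. Put $v_{ij}=p_{ij}(1-p_{ij})$. Let $a_1,\dots,a_n\in\mathbb R^d$ minimize $\sum_{i<j}v_{ij}\|z_{ij}-a_i-a_j\|^2$, and let $w_{ij}=z_{ij}-a_i-a_j$ be the *residual* of $z$. The efficient score and information are
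$$
S=S(A)=\sum_{i<j}w_{ij}(A_{ij}-p_{ij}),\qquad I=\sum_{i<j}v_{ij}w_{ij}w_{ij}^T,\tag{2}
$$
and $I^{-1}$ is the Cramér–Rao bound. Both sums run over all dyads and depend on every $\beta_i$. We ask whether this bound can be reached at roughly the cost of reading the edge list.

### 1.1 Estimation schemes for covariate effects

Joint maximum likelihood attains $I^{-1}$ after bias correction in dense or nearly dense networks (Fernández-Val and Weidner, 2016; Graham, 2017; Dzemski, 2019; Yan et al., 2019). Stein et al. (2020) treat sparser networks by assuming that most node parameters are equal. All of these methods evaluate every dyad.

Conditioning on the degrees removes $\beta$ (Andersen, 1970), but the conditional likelihood sums over all graphs with the observed degrees. Tetrad logit conditions on four nodes at a time (Graham, 2017; Charbonneau, 2017; Jochmans, 2018). It is valid in sparse networks. However, it is a composite likelihood with a sandwich variance, and it sums over pairs of edges.

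Among recent works, Wang et al. (2026) subsample a composite likelihood for directed probit networks and list sparse networks as an extension. Feng et al. (2026) obtain rate-optimal node estimates from cycle counts, in the model without covariates.

### 1.2 Our contributions

We prove that a short run of the switch chain reproduces the efficient score without estimating any node parameter (Theorem 1). This gives an efficient estimator in near-linear time (Theorems 2 and 3), also for directed and bipartite networks (Theorem 4). Table 1 compares the approaches, with $M$ denoting the number of edges.

| | Joint MLE | Tetrad logit | This paper |
|---|---|---|---|
| Sparse networks | Not covered | Yes | Yes |
| Attains $I^{-1}$ | After bias correction | No guarantee | Yes |
| Cost | At least $n^2$ | $M^2$ pairs of edges | $M\,\mathrm{polylog}(n)$ |

*Table 1: Comparison with the results cited in Section 1.1. The last column is under Assumptions 1 and 2.*

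The form of our estimating function is known. It is contrastive divergence (Hinton, 2002), or a time-invariance estimating equation (Baddeley, 2000), and Krivitsky (2017) used it to initialize fits of network models. Glaser et al. (2024) proved near-optimality of contrastive divergence for independent samples, assuming that the chain contracts. Here there is one network, the nuisance has dimension $n$, and we know of no near-linear mixing bound for the chain.

Our proof does not need the chain to mix. We show that $S$ is close to the drift of a bounded flow on switches, and that such a drift averages out quickly. This is a version of the Boltzmann–Gibbs principle for particle systems (Brox and Rost, 1984). The main work is to construct the flow when degrees span many scales.

### 1.3 Notation

Let $n\ge4$. For a dyad $e=\{i,j\}$, write $q_e=1-p_e$ and $\xi_e=A_e-p_e$. For arrays on dyads, put $\langle f,g\rangle_v=\sum_ev_ef_eg_e$, with norm $\|\cdot\|_v$. Define
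$$
\mu_i=\sum_{j\ne i}p_{ij},\qquad N=\mathbb EM,\qquad \Delta=1+\max_i\mu_i .
$$
For $r\in\mathbb Z$, *cell* $r$ is the set of nodes with $\beta_i\in[r-\frac12,r+\frac12)$. It has $n_r$ nodes, and $m$ is the number of nonempty cells. Thus $m\le2\|\beta\|_\infty+2$.

A *tetrad* is an ordered tuple $\tau=(i,j,k,l)$ of distinct nodes, and its reverse is $\bar\tau=(i,l,k,j)$. For an array $y$, set
$$
y_\tau=y_{ij}+y_{kl}-y_{il}-y_{kj},\qquad \mathbf 1_\tau(A)=A_{ij}A_{kl}(1-A_{il})(1-A_{kj}).
$$

The following assumption is in force throughout.

**Assumption 1.** The dimension $d$ is fixed, $\|z_{ij}\|\le1$, and $\|\gamma\|\le B$ for a known constant $B$.

Constants in $\lesssim$ and $\asymp$ depend only on $B$ and $d$.

## 2 The switch score and fast parameter estimation

We use a weighted version of the switch chain (Kannan et al., 1999). One step at parameter $\gamma$ draws two oriented edges $(i,j)$ and $(k,l)$ independently and uniformly. If $\tau=(i,j,k,l)$ is a tetrad with $\mathbf 1_\tau(A)=1$, it replaces the edges $ij,kl$ by $il,kj$ with probability $\sigma(-\gamma^Tz_\tau)$. Otherwise nothing changes. A step preserves all degrees and reads at most four covariate vectors.

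Start the chain at $A^0=A$ and let $Z(A)=\sum_eA_ez_e$. For an integer $T\ge1$, the *switch score* is
$$
\Psi_T(\gamma)=Z(A)-\frac1{TM}\sum_{s=1}^{TM}Z(A^s),\tag{3}
$$
with $\Psi_T=0$ if $M=0$.

**Lemma 1.** For every $\beta$, the chain at $\gamma$ is reversible for model (1), with the switch $\tau$ reversed by $\bar\tau$. Hence $\Psi_T(\gamma)$ has mean zero given the degrees.

*Proof.* Switching $\tau$ multiplies the probability of the network by $e^{-\gamma^Tz_\tau}$. Both directions are proposed with probability $(2M)^{-2}$, and $\sigma(-x)=e^{-x}\sigma(x)$. ∎

The expected decrease of $Z$ in one step is proportional to the tetrad logit score. As $T\to\infty$ for a fixed network, (3) tends to the conditional likelihood score. So $T$ interpolates between these two methods.

**Algorithm 1.** Let $\eta$ be the largest power of two not exceeding $M^{-1/2}$.

1. Draw $M$ independent uniform pairs of oriented edges of $A$. Keep those that form tetrads with $\mathbf 1_\tau(A)=1$. Maximize
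$$Q(\gamma')=4M\sum_{\tau\text{ kept}}\log\sigma(\gamma'^Tz_\tau)$$
over $\|\gamma'\|\le B$ to additive accuracy one. Round the result to $\tilde\gamma\in\eta\mathbb Z^d$.
2. Compute $\Psi_T$ at $\tilde\gamma$ and at $\tilde\gamma+\eta e_k$ for $k=1,\dots,d$. Let $\hat I$ have $k$th column $\eta^{-1}\{\Psi_T(\tilde\gamma)-\Psi_T(\tilde\gamma+\eta e_k)\}$.
3. Output $\hat\gamma=\tilde\gamma+\hat I^{-1}\Psi_T(\tilde\gamma)$. If $M=0$ or $\hat I$ is singular, output zero.

Step 1 is a concave problem in fixed dimension, so the ellipsoid method needs $O(\log M)$ evaluations. With a hash table of edges and unit-cost arithmetic, the algorithm takes expected time $O(M(T+\log M))$. It reads $O(MT)$ covariate vectors.

## 3 Theory and statistical inference

All remaining proofs are in the Appendix.

### 3.1 Finite-sample error bounds

**Theorem 1.** Suppose $N\ge1$.

(i) Let $\beta\in\mathbb R^n$ be arbitrary, $T\le n$, and $\log n\le t\le N$. With probability at least $1-e^{-t}$,
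$$
\|\Psi_T(\gamma)-S\|\lesssim t\,m^6\log n\;\sqrt N\Big(\frac1T+\frac\Delta N\Big)^{1/26}.
$$

(ii) If $\max_i\beta_i\le B$, then for every $T$,
$$
\mathbb E\|\Psi_T(\gamma)-S\|^2\lesssim N/T+\sqrt N .
$$

**Interpreting Theorem 1.** The natural scale of $S$ is $\sqrt N$. Neither bound involves the density of the network or its smallest degree. In part (ii), the node parameters may be arbitrarily negative. For large $N$, a mean squared error of $\varepsilon N$ then costs $O(1/\varepsilon)$ steps per edge.

### 3.2 Asymptotic normality

We now consider a sequence of models with $n\to\infty$. Fix $\alpha\ge1$, and let $K$ be a sufficiently large constant depending only on $\alpha$.

**Assumption 2.** One of the following holds along the sequence.

- **(A)** $\|\beta\|_\infty\le(\log n)^\alpha$, $\ \lambda_{\min}(I)\ge N/(\log n)^\alpha$, $\ \Delta\le N/(\log n)^K$, and $(\log n)^K\le T\le n$.
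- **(B)** $\max_i\beta_i\le B$, $\ \liminf\lambda_{\min}(I)/N>0$, $\ N\to\infty$, and $T\to\infty$.

**Theorem 2.** Under Assumption 2,
$$
I^{1/2}(\hat\gamma-\gamma)=I^{-1/2}S+o_P(1)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),
\qquad I^{-1/2}\hat II^{-1/2}\xrightarrow{P}\mathrm{Id}.
$$

Wald confidence sets based on the symmetric part of $\hat I$ are therefore asymptotically valid without bias correction.

**Interpreting Assumption 2.** Case (A) allows the range $\beta_i=O(\log n)$ used by Shao et al. (2021). For example, the average degree may be bounded while a constant share of the edges goes to hubs of degree $n^{0.99}$.

We always have $\lambda_{\max}(I)\le N$. The information condition asks that the covariates are not nearly additive, and that the edges are not almost all forced. In case (B), $T$ may grow arbitrarily slowly.

### 3.3 Lower bound

For $s\in\mathbb R^d$, let $\mathbb P_s$ be the model with parameters
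$$
\gamma_s=\gamma+I^{-1/2}s,\qquad \beta_{s,i}=\beta_i-a_i^TI^{-1/2}s .
$$

**Theorem 3.** Under Assumption 2, $\|\beta_s-\beta\|_\infty\to0$ for bounded $s$. For every estimator $\check\gamma$ and every bounded, continuous, symmetric loss $\ell$ with convex sublevel sets,
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\|s\|\le R}
\mathbb E_s\,\ell\big(I^{1/2}(\check\gamma-\gamma_s)\big)\ \ge\ \mathbb E\,\ell\big(\mathcal N(0,\mathrm{Id})\big).
$$
Equality holds for $\hat\gamma$.

So Algorithm 1 cannot be improved in this sense, even with unlimited computation and with every $\beta_i$ known up to a vanishing error of this size.

### 3.4 Directed and bipartite networks

In the directed model, arc $(i,j)$ with $i\ne j$ has log-odds $\beta_i^{\rm out}+\beta_j^{\rm in}+\gamma^Tz_{ij}$. The bipartite model has the same form, with disjoint sets of senders and receivers and $n$ nodes in total.

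In both models, take residuals against arrays $a_i+b_j$, and let the chain draw two arcs. Let $\Delta$ and $m$ account for both senders and receivers.

**Theorem 4.** Theorem 1(i) holds in both models. Theorems 2 and 3 hold under (A), applied to both vectors of node parameters.

The bipartite case is the logit panel with two-way fixed effects. In a dense panel, the condition on $\Delta$ only requires the shorter dimension to exceed a power of $\log n$.

**Remark 1.** Some restriction on $\Delta/N$ is necessary. Take $d=1$ and a bipartite network with two receivers, so that each sender has edge probabilities $p_1,p_2$. Eliminating a sender's effect by projection gives its covariate contrast the weight $v_1v_2/(v_1+v_2)$. Eliminating it by conditioning gives $v_1v_2/\{v_1+v_2+(p_1-p_2)^2\}$. If $|p_1-p_2|$ is bounded away from zero for all senders, then $\mathrm{Var}(\mathbb E[S\mid\text{degrees}])$ is at least a constant multiple of $I$. No statistic with mean zero given the degrees can then approximate $S$ in mean square.

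## 4 Discussion

Our results concern $\gamma$ only, and the algorithm does not return node parameters. Assumption 1 excludes homophily that strengthens with $n$, as in spatial networks with many short cycles. Uniformly drawn pairs of edges would rarely be switched there, and a local proposal seems necessary.

The exponents in Theorem 1(i) are not optimized, and the resulting $K$ is far too large to guide the choice of $T$. We have not studied the estimator numerically. It remains open whether $\Delta=o(N)$ suffices in case (A), and whether the rate $1/T$ of Theorem 1(ii) persists in the presence of large hubs.

## Appendix: Proofs

Define
$$
\pi_\tau=p_{ij}p_{kl}q_{il}q_{kj}\,\sigma(-\gamma^Tz_\tau).
$$
The calculation in Lemma 1 gives $\pi_\tau=\pi_{\bar\tau}$. Consequently,
$$
\mathbb E\mathbf 1_\tau\asymp\mathbb E\mathbf 1_{\bar\tau}\asymp\pi_\tau\asymp(v_{ij}v_{kl}v_{il}v_{kj})^{1/2},
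\qquad\sum_\tau\pi_\tau\le4N^2.\tag{4}
$$

Only nonempty cells are considered below. For a dyad between cells $r$ and $c$, we have $v_e\asymp e^{-|r+c|}$ and $p_e\asymp e^{\min(0,r+c)}$. Since $N\ge1$, there is $N'\asymp N$ such that
$$
n_rn_ce^{\min(0,r+c)}\le N',\qquad n_ce^{\min(0,r+c)}\lesssim\Delta\qquad\text{for all }r,c.\tag{5}
$$
For a symmetric set $\mathcal G$ of pairs of cells, let $D(\mathcal G)$ be the set of dyads whose pair of cells lies in $\mathcal G$.

### A.1 Two facts about cells

The first lemma uses a level-set argument in the spirit of Simons and Yao (1999).

**Lemma 2.** If $\|y\|_\infty\le1$, then $\sum_{ij\in D(\mathcal G)}v_{ij}(y_{ij}-a_i-a_j)^2$ has a minimizer with $\|a\|_\infty\lesssim m\log n$.

*Proof.* Add the penalty $\varepsilon\|a\|_2^2$. It suffices to bound the penalized minimizer uniformly in $\varepsilon>0$, since we can then take a limit point as $\varepsilon\to0$.

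Fix $0\le x<\|a\|_\infty$ and put $s_i=\mathrm{sign}(a_i)\mathbf 1\{|a_i|>x\}$. The normal equations give
$$
\sum_{ij\in D(\mathcal G)}v_{ij}(a_i+a_j-y_{ij})(s_i+s_j)=-\varepsilon\sum_ia_is_i<0 .
$$
Whenever $s_i+s_j\neq0$, it has the sign of $a_i+a_j$. Therefore
$$
\sum_{ij\in D(\mathcal G)} v_{ij}|s_i+s_j|\,(|a_i+a_j|-1)<0 .
$$
The factor $|s_i+s_j|$ is the sum, over the two orderings of the dyad, of $\mathbf 1\{a_i>x,\,a_j\ge-x\}+\mathbf 1\{a_i<-x,\,a_j\le x\}$. Hence, possibly after replacing $a$ by $-a$, there are cells $r,c$ with
$$
\sum_{i\in P,\ j\in P',\ i\ne j}v_{ij}(a_i+a_j-1)<0,
$$
where $P=\{i\in r:a_i>x\}$ and $P'=\{j\in c:a_j\ge-x\}$.

This sum is nonempty, so it has at least $|P||P'|/2$ terms, and its weights are comparable. The bracket exceeds $1$ if $a_i>x+2$, and it always exceeds $-1$. So the terms with $a_i\le x+2$ carry at least half of the weight. It follows that a constant fraction of $P$ has $a_i\le x+2$.

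Thus each increase of $x$ by 2 shrinks one of the $2m$ counts $\#\{i\in r:\pm a_i>x\}$ by a constant factor. Each count vanishes after $O(\log n)$ such reductions. ∎

Taking all pairs of cells shows that $a$ and $w$ in (2) are $O(m\log n)$ in the supremum norm.

**Lemma 3.** For $0<\theta<1$ there is a symmetric set $\mathcal G$ with the following properties.

(a) If $(r,c)\notin\mathcal G$, then $n_rn_ce^{-|r+c|}<\theta N'$.

(b) If $(r,c)\in\mathcal G$, then $n_rn_ce^{-|r+c|}\ge\theta^3N'$. In particular, $n_r,n_c\gtrsim\theta^3N/\Delta$.

(c) View $\mathcal G$ as a bipartite graph between row and column copies of the cells. Every cycle of length at least six has a chord that cuts off a 4-cycle.

*Proof.* For $u\in\mathbb Z$, let $R(u)=\max_rn_re^{\min(0,r-u)}$. By (5), $R(u)R(-u)\le N'$. Define
$$
L=\{u:R(u)R(-u)\ge\theta N'\},\qquad J_r=\{u:n_re^{-|r-u|}\ge\theta R(u)\}.
$$
The set $L$ is finite and symmetric. The function $R(u)$ is nonincreasing and $e^uR(u)$ is nondecreasing. So $e^{-|r-u|}/R(u)$ is unimodal, and $J_r$ is an interval. Put $(r,c)\in\mathcal G$ if $L\cap J_r\cap(-J_c)\neq\emptyset$.

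For (a), suppose $n_rn_ce^{-|r+c|}\ge\theta N'$. We have $n_r\le R(r)$, $\,n_ce^{-|r+c|}\le R(-r)$ and $R(r)R(-r)\le N'$. These force $r\in L\cap J_r\cap(-J_c)$.

For (b), multiply the three defining inequalities and use $|r+c|\le|r-u|+|c+u|$. The bound on cell sizes follows from (5).

Property (c) is a known feature of interval bigraphs (see Müller, 1997), and we include the argument. Represent row $r$ by $L\cap J_r$ and column $c$ by $L\cap(-J_c)$. These are intervals of the ordered set $L$. On the cycle, let $x$ have the smallest right endpoint. Let $y,y'$ be its neighbors, with $\max y\le\max y'$, and let $x'$ be the other neighbor of $y$. Then
$$
\min y'\le\max x\le\max x',\qquad \min x'\le\max y\le\max y'.
$$
So $x'$ meets $y'$, which gives the chord. ∎

### A.2 Representing the residual by a flow on switches

A *flow* is a function $\psi$ on tetrads with $\psi_{\bar\tau}=-\psi_\tau$. It determines an array $g$ on dyads through
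$$
\langle g,f\rangle_v=\tfrac12\sum_\tau\psi_\tau\pi_\tau f_\tau\qquad\text{for all arrays }f.\tag{6}
$$

**Lemma 4.** Let $y$ be a scalar array with $\|y\|_\infty\le1$ and residual $w$. Put $G=m^6\log n$.

(i) For every $\theta\in(0,1)$ there is a flow with $\|\psi\|_\infty\lesssim G\theta^{-6}/N$ such that
$$
\|g-w\|_v\lesssim G\sqrt N\,(\theta^{1/2}+\theta^{-6}\Delta/N),\qquad
\|g-w\|_\infty\lesssim G\,(1+\theta^{-6}\Delta/N).
$$

(ii) Suppose $\max_i\beta_i\le B$ and $N$ exceeds a large constant. Then $\Delta\lesssim\sqrt N$, and the least squares coefficients of $y$ satisfy $\|a\|_\infty\lesssim1$. There is a flow with $\|\psi\|_\infty\lesssim1/N$ and $\|g-w\|_v\lesssim1$.

*Proof of (i).* **Step 1: discard light pairs of cells.** Take $\mathcal G$ from Lemma 3 and the corresponding $a$ from Lemma 2. Set $w'_{ij}=y_{ij}-a_i-a_j$ on all dyads, and let $w^\circ=w'\mathbf 1_{D(\mathcal G)}$.

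The restricted least squares minimum is at most the full one, so $\|w^\circ\|_v\le\|w\|_v$. By Pythagoras and Lemma 3(a),
$$
\|w'-w\|_v^2=\|w'\|_v^2-\|w\|_v^2\le\|w'-w^\circ\|_v^2\lesssim(m\log n)^2m^2\theta N .
$$
Hence $\|w^\circ-w\|_v\lesssim G\sqrt{\theta N}$. Lemma 2 also gives $\|w^\circ-w\|_\infty\lesssim G$.

**Step 2: decompose into 4-cycles.** Let $F$ be the symmetric matrix with entries $v_{ij}w^\circ_{ij}$ and zero diagonal. Its row and column sums vanish by the normal equations. By (5), $|F_{ij}|\lesssim\Phi/(n_rn_c)$ for $i\in r$ and $j\in c$, where $\Phi=Nm\log n$.

Write $n(i)$ for the size of the cell of $i$. We claim that
$$
F=\sum_{i,j,k,l}\varphi_{ijkl}\,(e_i-e_k)(e_j-e_l)^T,\qquad
|\varphi_{ijkl}|\lesssim\frac{m^3\Phi}{n(i)n(j)n(k)n(l)},\tag{7}
$$
where $\varphi_{ijkl}=0$ unless the cell pairs of $ij,kl,il,kj$ all lie in $\mathcal G$. Repeated indices are allowed for now.

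Let $u_r$ be the uniform probability vector on cell $r$. For each cell $r$ that occurs in $\mathcal G$, fix a neighbor $r^*$. Below, $r$ and $c$ are the cells of $i$ and $j$. Because the row and column sums vanish,
$$
\begin{aligned}
F={}&\sum_{i,j}F_{ij}(e_i-u_r)(e_j-u_c)^T+\sum_{i,j}F_{ij}(e_i-u_r)(u_c-u_{r^*})^T\\
&+\sum_{i,j}F_{ij}(u_r-u_{c^*})(e_j-u_c)^T+\sum_{r,c}\bar F_{rc}u_ru_c^T,
\end{aligned}
$$
where $\bar F_{rc}=\sum_{i\in r,\,j\in c}F_{ij}$. Expanding each $u$ as an average of basis vectors puts the first three sums in the form (7).

The matrix $\bar F$ is supported on $\mathcal G$, has zero row and column sums, and has entries $O(\Phi)$. Using a spanning forest of $\mathcal G$, write it as a combination of at most $m^2$ cycles with alternating signs and coefficients $O(\Phi)$. By Lemma 3(c), each is a sum of at most $m$ alternating 4-cycles of $\mathcal G$. Each 4-cycle contributes a matrix $(u_r-u_{r'})(u_c-u_{c'})^T$. This proves (7).

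**Step 3: pass to tetrads.** Replace $\varphi_{ijkl}$ by $(\varphi_{ijkl}-\varphi_{ilkj})/2$, which preserves (7). Delete the tuples with a repeated index, and call the resulting matrix $F'$. On tetrads, set $\psi_\tau=\varphi_\tau/\pi_\tau$. This is a flow, and (6) gives $v_{ij}g_{ij}=(F'_{ij}+F'_{ji})/2$.

By (4) and Lemma 3(b), $n(i)n(j)n(k)n(l)\pi_\tau\gtrsim\theta^6N^2$ on the support of $\varphi$. This gives the bound on $\|\psi\|_\infty$.

Fix an off-diagonal entry, its position in the tuple, and the cells of the other two indices. By Lemma 3(b), the proportion of deleted tuples is $O(\theta^{-3}\Delta/N)$. Summing over the $O(m^2)$ choices gives, for $ij\in D(\mathcal G)$,
$$
|F'_{ij}-F_{ij}|\lesssim\frac{m^5\Phi}{n(i)n(j)}\cdot\frac{\Delta}{\theta^3N}\lesssim v_{ij}\,G\theta^{-6}\frac\Delta N .
$$
Both entries vanish on the other dyads. Thus $\|g-w^\circ\|_\infty\lesssim G\theta^{-6}\Delta/N$. Since $\sum_ev_e\le N$, Step 1 completes the proof.

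*Proof of (ii).* Put $x_i=e^{\beta_i}\lesssim1$ and $X=\sum_ix_i$. Then $v_{ij}\asymp p_{ij}\asymp x_ix_j$, so $X\asymp\sqrt N$ and $\Delta\lesssim\sqrt N$.

The normal equations read $a_i=\sum_jP_{ij}(y_{ij}-a_j)$, where $P$ is stochastic and $P_{ij}\gtrsim x_j/X$ for $j\ne i$. For large $N$, any two rows of $P$ overlap in mass at least a constant $\varepsilon_0>0$. So $\omega=\max a-\min a$ satisfies $\omega\le2+(1-\varepsilon_0)\omega$. The same equations give $2|a_i|\le1+\omega$. Hence $\|a\|_\infty\lesssim1$.

Now take $F_{ij}=v_{ij}w_{ij}$ and $\varphi_{ijkl}=F_{ij}x_kx_l/X^2$. The identity in (7) holds, and $|\varphi_{ijkl}|\lesssim x_ix_jx_kx_l/N$. Proceed as in Step 3. Since $\pi_\tau\asymp x_ix_jx_kx_l$, we get $\|\psi\|_\infty\lesssim1/N$. Deleting repeated indices changes each off-diagonal entry by $O(x_ix_jX/N)$. So $\|g-w\|_\infty\lesssim N^{-1/2}$. ∎

### A.3 Sums over tetrads

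Let $\log n\le t\le N$. We say that a bound holds *with $t$-high probability* if, for each fixed $\Lambda$, it fails with probability at most $e^{-\Lambda t}$ once its implied constant is large enough. This property survives a union over polynomially many events. By Bernstein's inequality, it applies to
$$
M\lesssim N,\qquad \Big|\sum_ef_e\xi_e\Big|\lesssim\|f\|_v\sqrt t+\|f\|_\infty t\lesssim\|f\|_\infty\sqrt{Nt}.\tag{8}
$$

**Lemma 5.** Let $W=\sum_\tau b_\tau\mathbf 1_\tau(A)$ with $|b_\tau|\le1$. Write $W=\mathbb EW+W_1+W_2$, where $W_1$ is the part linear in $\xi$. Then $\mathbb EW_1^2\lesssim N^3$ and $\mathbb EW_2^2\lesssim N^2\Delta$. With $t$-high probability, $|W_2|\lesssim tN\sqrt\Delta$.

*Proof.* Let $\lambda_e$ be the coefficient of $\xi_e$ in $W_1$, where $e=\{i,j\}$. Separating the positions in which $e$ must be present or absent gives $|\lambda_e|\lesssim N+\mu_i\mu_j$. Also,
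$$
v_e|\lambda_e|\le\sum_{\tau\text{ with side }e}\mathbb E\mathbf 1_\tau\lesssim p_eN .
$$
Here (4) lets us replace $\tau$ by $\bar\tau$ when $e$ must be absent. Multiplying the two bounds and summing gives $\sum_ev_e\lambda_e^2\lesssim N^3$.

For $W_2$, color the dyads independently and uniformly with four colors. Keep a tetrad only if its sides $ij,kl,il,kj$ have colors $1,2,3,4$ in this order. Then $W_2$ is $4^4$ times the average of its colored versions. Fix a coloring, so that variables in different positions are independent. Each of the eleven monomial types in $W_2$ is of one of two kinds.

*It contains two opposite sides*, say $\xi_{ij}\xi_{kl}$. Condition on the other two colors. For each $(i,j)$, the sum over $(k,l)$ is $O(\sqrt{Nt})$ by (8). A second application of (8) bounds the total by $O(Nt)$.

*It consists of two adjacent sides*, which by symmetry we take to be $\xi_{ij}\xi_{il}$. Summing over $k$ leaves a coefficient at most $\sum_kp_{kl}=\mu_l$ in absolute value. By Hoeffding's inequality, the sum over $l$ is $O((t\sum_l\mu_l^2)^{1/2})=O(\sqrt{t\Delta N})$ for each $(i,j)$. Then (8) bounds the total by $O(tN\sqrt\Delta)$.

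The same two steps with variances give second moments $O(N^2)$ and $O(N^2\Delta)$. Jensen's inequality removes the coloring from these bounds.

For the tail bound, every colored version is $O(n^4)$ deterministically. By Markov's inequality, with $t$-high probability at most a fraction $n^{-4}$ of the colorings violate the bound. These contribute $O(1)$ to the average. ∎

The *drift* of a flow is
$$
U(A)=\sum_\tau\psi_\tau\,\sigma(-\gamma^Tz_\tau)\,\mathbf 1_\tau(A).
$$
Its mean is $\sum_\tau\psi_\tau\pi_\tau=0$. Its linear part is
$$
\sum_\tau\psi_\tau\pi_\tau\Big(\frac{\xi_{ij}}{p_{ij}}+\frac{\xi_{kl}}{p_{kl}}-\frac{\xi_{il}}{q_{il}}-\frac{\xi_{kj}}{q_{kj}}\Big)
=\frac12\sum_\tau\psi_\tau\pi_\tau(\xi/v)_\tau=\sum_eg_e\xi_e.\tag{9}
$$
The first equality pairs $\tau$ with $\bar\tau$ and uses $1/p+1/q=1/v$.

**Lemma 6.** Let $\bar U=(TM)^{-1}\sum_{s=1}^{TM}U(A^s)$. Given $M\geq1$, and for any $t\ge1$, with probability at least $1-4e^{-t}$,
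$$
|\bar U|\lesssim\|\psi\|_\infty M^{3/2}\sqrt{t/T}.
$$

*Proof.* We use the forward–backward martingale decomposition of Lyons and Zheng (1988). Let $X_s=\psi_\tau$ if step $s$ performs the switch $\tau$, and let $X_s=0$ otherwise.

The variables $X_s-U(A^{s-1})/(4M^2)$ are martingale differences. By Lemma 1, the variables $-X_s-U(A^s)/(4M^2)$ are martingale differences in reversed time. Both are bounded by $2\|\psi\|_\infty$. Their two sums add up to
$$
-\{2TM\bar U+U(A^0)-U(A^{TM})\}/(4M^2).
$$
Apply Azuma's inequality to each sum, and use $|U|\le4M^2\|\psi\|_\infty$. ∎

### A.4 Proof of Theorem 1

It suffices to treat one coordinate of $z$. The difference $Z(A)-S(A)$ depends on $A$ only through its degrees, which the chain preserves. Hence
$$
S(A)-\Psi_T(\gamma)=\frac1{TM}\sum_{s=1}^{TM}S(A^s).\tag{10}
$$
When $M=0$, read every time average as the value at $A$; then $U=0$.

Take a flow from Lemma 4, and let $U_2$ be the nonlinear part of its drift. By (9),
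$$
S=U-U_2+\sum_e(w_e-g_e)\xi_e.\tag{11}
$$
By Lemma 1, every $A^s$ has the law of $A$.

For (i), put $\rho=1/T+\Delta/N\le3$ and $\theta=(\rho/4)^{1/13}$. Apply Lemma 6 to the first term of (11). Apply Lemma 5 and (8) to the other two terms, with a union bound over $s\le n^3$. With $t$-high probability, (10) is at most a constant times
$$
G\theta^{-6}\sqrt{tN/T}+G\theta^{-6}t\sqrt\Delta+G\sqrt{Nt}\,(\theta^{1/2}+\theta^{-6}\rho)+Gt(1+\theta^{-6}\rho)
$$
in absolute value. Since $1\le\Delta\le N\rho$, each term is $O(Gt\sqrt N\rho^{1/26})$.

For (ii), use the flow of Lemma 4(ii). The time averages of the three terms in (11) have second moments $O(\mathbb EM^3/(N^2T))$, $O(\Delta)$ and $O(1)$. Here Lemma 6 handles the first, and Jensen's inequality reduces the other two to a single time. Finally, $\mathbb EM^3\lesssim N^3$ and $\Delta\lesssim\sqrt N$. For bounded $N$, the claim follows from $\|\Psi_T\|\le2M$ and $\mathbb E\|S\|^2\le N$. ∎

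### A.5 Proof of Theorem 2

Write $h=\log n$. In case (A), $G\lesssim h^{6\alpha+1}$ and $N\ge h^K$. The exponents $k_1,\dots,k_4$ below depend only on $\alpha$, and $K$ is chosen after them. In both cases $M/N\to1$ in probability.

**Step 1: the pilot.** Let $u$ be a unit vector and $y=u^Tz$. The residual of $y$ has squared norm $u^TIu$.

In case (A), use Lemma 4(i) with $\theta=h^{-k_1}$. For $k_1$ and then $K$ large, $\|g-u^Tw\|_v=o(\sqrt Nh^{-\alpha})$. Hence $\langle g,y\rangle_v\ge u^TIu/2$ for large $n$. In case (B), Lemma 4(ii) gives the same inequality. By (4), (6) and the Cauchy–Schwarz inequality,
$$
u^TIu\lesssim\|\psi\|_\infty N\Big(\sum_\tau\pi_\tau y_\tau^2\Big)^{1/2}.
$$
So $H=\sum_\tau(\mathbb E\mathbf 1_\tau)z_\tau z_\tau^T$ has smallest eigenvalue at least $N^2h^{-k_2}$ in case (A), and of order $N^2$ in case (B).

Given $A$, the gradient $\nabla Q(\gamma)$ has mean $\sum_\tau z_\tau\sigma(-\gamma^Tz_\tau)\mathbf 1_\tau(A)$ and variance $O(M^3)$. This conditional mean has expectation $\sum_\tau\pi_\tau z_\tau=0$, and variance $O(N^3)$ by Lemma 5. Thus $\nabla Q(\gamma)=O_P(N^{3/2})$. In the same way,
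$$
4M\sum_{\tau\text{ kept}}z_\tau z_\tau^T=H+O_P(N^{3/2}).
$$
On the ball of radius $B$, the matrix $-\nabla^2Q$ dominates a constant multiple of the left side. Strong concavity now gives
$$
\|\tilde\gamma-\gamma\|=O_P(h^{k_2}N^{-1/2})\ \text{ in case (A)},\qquad
\|\tilde\gamma-\gamma\|=O_P(N^{-1/2})\ \text{ in case (B)}.
$$
The optimization and rounding errors do not affect these rates.

**Step 2: local linearity.** Fix $\gamma'=\gamma+\delta$ with $\|\delta\|\le R/\sqrt N$. In case (A), take $R=h^{k_3}$ with $k_3=k_2+1$. In case (B), let $R$ be any constant.

Let primes refer to the model $(\beta,\gamma')$, to which Theorem 1 applies with $B+1$ in place of $B$. Its values of $N$ and $\Delta$ are comparable to the original ones. The second moment of the likelihood ratio is
$$
\prod_e\{1+(p_e-p_e')^2/v_e'\}\le e^{O(R^2)} .
$$
So every event $E$, including events that involve the randomness of the chain, satisfies
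$$
\mathbb P(E)\le e^{O(R^2)}\,\mathbb P'(E)^{1/2}.\tag{12}
$$

Next compare $S'$ with $S$. In each coordinate, $f=w'-w$ is additive, so $\langle w,f\rangle_v=\langle w',f\rangle_{v'}=0$. Therefore
$$
\|f\|_v^2=\langle w',f\rangle_v-\langle w',f\rangle_{v'}\lesssim\|\delta\|\sqrt N\,\|f\|_v ,
$$
which gives $\|f\|_v\lesssim R$. We also have $p'_e-p_e=v_ez_e^T\delta+O(v_e\|\delta\|^2)$ and $\sum_ev_ew_ez_e^T=I$. Hence
$$
S'=S-I\delta+\sum_e(w'_e-w_e)\xi_e+O(R^2).\tag{13}
$$

In case (A), take $t=hR^2$. Apply Theorem 1(i) under $\mathbb P'$, transfer it by (12), and bound the sum in (13) by (8) and Lemma 2. Set $k_4=k_3+\alpha+1$. For $K$ large,
$$
\|\Psi_T(\gamma')-S+I(\gamma'-\gamma)\|\le\sqrt N\,h^{-k_4}\tag{14}
$$
with probability $1-O(e^{-t/3})$. In case (B), Theorem 1(ii), (12) and (13) show that the left side of (14) is $o_P(\sqrt N)$.

We finish this step with Le Cam's discretization argument. With probability tending to one, $\eta$ takes one of two deterministic values of order $N^{-1/2}$. The corresponding lattices have $O((1+R)^d)$ points in the ball $\|\delta\|\le R/\sqrt N$. A union bound and Step 1 show that the expansion holds at all $d+1$ points used by the algorithm. In case (B), we let $R\to\infty$ after $n\to\infty$.

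**Step 3: the Newton step.** In case (A), (14) gives $\hat I=I+O_P(Nh^{-k_4})$ and
$$
\hat\gamma-\gamma=\hat I^{-1}\{S+(\hat I-I)(\tilde\gamma-\gamma)+O_P(\sqrt Nh^{-k_4})\}
=\hat I^{-1}\{S+O_P(\sqrt Nh^{-\alpha-1})\}.
$$
In case (B), the same calculation gives $\hat I=I+o_P(N)$ and $\hat\gamma-\gamma=\hat I^{-1}\{S+o_P(\sqrt N)\}$. The assumed bounds on $\lambda_{\min}(I)$ yield the expansion of $\hat\gamma$ and the consistency of $\hat I$.

Finally, $\max_e\|I^{-1/2}w_e\|\to0$, by Lemma 2 in case (A) and Lemma 4(ii) in case (B). The Lindeberg theorem gives the normal limit. ∎

### A.6 Proof of Theorem 3

The same two lemmas give $\max_i\|I^{-1/2}a_i\|\to0$, so $\|\beta_s-\beta\|_\infty\to0$.

Under $\mathbb P_s$, the log-odds of dyad $e$ shift by $w_e^TI^{-1/2}s$. These shifts tend to zero uniformly, and their squared $v$-norm is $\|s\|^2$. A Taylor expansion gives, uniformly for bounded $s$,
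$$
\log\frac{d\mathbb P_s}{d\mathbb P_0}=s^TI^{-1/2}S-\tfrac12\|s\|^2+o(1).
$$
The family is therefore locally asymptotically normal with identity information. For any such family, the stated inequality is the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

By Theorem 2 and Le Cam's third lemma, $I^{1/2}(\hat\gamma-\gamma_{s_n})$ is asymptotically standard normal under $\mathbb P_{s_n}$ for every bounded sequence $s_n$. This gives equality. ∎

### A.7 Proof of Theorem 4

Treat senders and receivers as separate nodes with separate cells. Let $\mathcal G$ contain only sender–receiver pairs. The proofs change as follows.

- In Lemma 2, the excluded pairs $(i,i)$ form a matching. So a nonempty sum over $P\times P'$ still has at least $|P||P'|/2$ terms.
- In Lemma 3, define $R_1$ from sender cells and $R_2$ from receiver cells. Use $R_1(u)R_2(-u)$ in the definition of $L$, and the corresponding $R_1$ or $R_2$ in each $J_r$.
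- In Lemma 4(i), $F$ is the sender-by-receiver matrix, and its row and column sums again vanish. Symmetry was not used to prove (7). Each arc now occupies one entry, so take $\psi=2\varphi/\pi$.
- In Lemma 5, $\mu$ denotes the appropriate expected in-degree or out-degree.
- In Lemma 6, the number of proposals is $M^2$ in place of $4M^2$. In the pilot step, this only rescales $Q$ by a constant.

The remaining arguments are unchanged. In Theorem 3, use the bounded least squares coefficients supplied by Lemma 2. ∎
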